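# Sharp Uncertainty Bounds for Gaussian Process Regression with an Overestimated Length-Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist uncertainty bounds for Gaussian Process Regression enclose the ground truth in a tube whose half-width is a scaling $\beta_N$ times the posterior standard deviation. For the Squared Exponential kernel, this guarantee is lost when the length-scale is overestimated. We determine the scaling that restores it. If the length-scale is too long by a factor $\rho>1$ and the input set is bounded, then after $N$ samples the answer is
$$(2\rho^2-1)^{(1/2+o(1))\log N/\log\log N}.$$
This scaling suffices for all adaptively chosen inputs and is necessary already for uniformly random ones, in every dimension. More generally, the scaling required by a continuous ground truth is governed by its order and type as an entire function. We also find the critical nominal noise variance below which the usual bound is asymptotically valid again, and we prove that common ways of generating test functions lead to different laws.

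## 1 Introduction

Gaussian Process Regression (GPR) is used in learning-based control and safe optimization because it comes with frequentist uncertainty bounds. These state that, with high probability, the ground truth stays within $\beta_N$ posterior standard deviations of the posterior mean at all inputs and all sample sizes. They assume that the ground truth belongs to the Reproducing Kernel Hilbert Space (RKHS) of the covariance function.

For the Squared Exponential (SE) kernel this assumption is fragile, since the RKHS shrinks strictly as the length-scale grows. Fiedler, Scherer, and Trimpe (2021) therefore call an underestimated length-scale benign and an overestimated one problematic. In the problematic setting they observed violations of their nominal bound, but only for one of their two methods of generating ground truths. They also proved a robust bound, whose width grows with the sample size.

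This raises a quantitative question. *If GPR is run with a length-scale that is too long, how large does $\beta_N$ have to be?* The nominal scaling is polylogarithmic in $N$. At the other extreme, a scaling of order $\sqrt N$ covers every bounded function, but gives a tube that does not shrink.

We show that the answer exceeds every power of $\log N$ and is smaller than every power of $N$, and we identify the constant in its exponent. The constant depends only on the ratio of the length-scales. The upper bound is explicit and holds for every $N$. The lower bound comes from an inverse estimate that applies to all continuous ground truths. The results also show how to choose the nominal noise variance under misspecification, and they establish a bias in the generation of test functions of the kind observed by Fiedler et al.

## 2 Background

### 2.1 Gaussian Process Regression and the Squared Exponential RKHS

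We measure inputs in units of the nominal length-scale, so that GPR uses
$$k(x,x')=\exp(-|x-x'|^2/2).$$
Unless stated otherwise, the true kernel is $\tilde k(x,x')=\exp(-\rho^2|x-x'|^2/2)$ with $\rho>1$, and the input set $D\subseteq\mathbb R^d$ is compact with $|x|\le r$ on $D$. We write $\|\cdot\|_D$ for the supremum norm on $D$.

The data are $y_t=f(x_t)+\epsilon_t$. The inputs $x_t\in D$ are predictable with respect to a filtration, and the noise is adapted and conditionally $R$-subgaussian. With nominal noise variance $\lambda>0$, the posterior mean and variance are
$$\mu_N(x)=\mathbf k_N(x)^\top(K_N+\lambda I)^{-1}\mathbf y_N,\qquad \sigma_N^2(x)=1-\mathbf k_N(x)^\top(K_N+\lambda I)^{-1}\mathbf k_N(x),$$
where $K_N=(k(x_i,x_j))_{i,j\le N}$ and $\mathbf k_N(x)=(k(x_i,x))_{i\le N}$. We set $\mu_0=0$ and $\sigma_0=1$.

To a function $f$ we associate $F(x)=e^{|x|^2/2}f(x)$. If $F$ extends to an entire function $\sum_\alpha F_\alpha z^\alpha$ on $\mathbb C^d$, we put
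$$c_j=\Big(\sum_{|\alpha|=j}\alpha!\,F_\alpha^2\Big)^{1/2}. \tag{1}$$
The RKHS $H_k$ on $\mathbb R^d$ consists of those $f$ for which $\|f\|_k^2=\sum_jc_j^2$ is finite. By rescaling, the functions
$$\tilde e_\alpha(x)=(\rho x)^\alpha e^{-\rho^2|x|^2/2}/\sqrt{\alpha!}$$
form an orthonormal basis (ONB) of $H_{\tilde k}$; see Steinwart and Christmann (2008, Section 4.4). Throughout,
$$\tau=2\rho^2-1,\qquad L_N=\frac{\log N}{\log\log N}.$$

### 2.2 Frequentist Bounds and the Required Scaling

Let
$$\Gamma_N=\log\det(I+K_N/\lambda),\qquad \eta_N(\delta)=\frac R{\sqrt\lambda}\sqrt{\Gamma_N+2\log(1/\delta)}.$$
The *nominal bound* states that for $\|f\|_k\le B$ and $\delta\in(0,1)$,
$$\mathbb P\big[\,|f(x)-\mu_N(x)|\le(B+\eta_N(\delta))\,\sigma_N(x)\ \ \forall N,\ \forall x\in D\,\big]\ge1-\delta. \tag{2}$$
For $\lambda\le1$ this is Theorem 1 in the corrected version of Fiedler et al. (2021). The general case follows by applying it to the kernel $k/\lambda$ with nominal noise variance 1; see also Abbasi-Yadkori (2013).

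For any continuous $f$, we define the *required scaling*
$$\beta_N^*(f)=\max\Big\{1,\ \max_{0\le t\le N}\ \sup_{x\in D}\frac{|f(x)-\mu_t(x)|}{\sigma_t(x)}\Big\}.$$
This is the smallest scaling of at least 1 whose tube contains $f$ up to time $N$. The maximum over time matches the form of the guarantee (2).

Lower bounds need some assumption on the inputs. We call them *well spread* if there is a closed axis-parallel cube $D_0\subseteq D$ with the following property. When $D_0$ is divided into $\lceil\log^2N\rceil^d$ congruent cubes, each of these cells contains at least $N^{1-o(1)}$ of $x_1,\dots,x_N$. By the Chernoff bound and the Borel–Cantelli lemma, this holds almost surely for i.i.d. inputs whose density is bounded away from zero on some cube.

### 2.3 Related Work

Bounds like (2) go back to Srinivas et al. (2010), Abbasi-Yadkori (2013), and Chowdhury and Gopalan (2017). Unknown length-scales are usually handled by returning to the benign setting. Berkenkamp, Schoellig, and Krause (2019) shrink the length-scale over time, Ziomek, Adachi, and Osborne (2024) combine several candidates, and Capone, Lederer, and Hirche (2022) use a confidence region for it in a Bayesian model. Here the wrong length-scale stays fixed.

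Bogunovic and Krause (2021) treat ground truths within uniform distance $\varepsilon$ of an RKHS ball by adding a term of order $\varepsilon\sqrt N$ to the scaling. Maran and Szepesvári (2026) reduce the resulting loss under spectral assumptions. Our upper bounds use the argument of Bogunovic and Krause, combined with the best trade-off between $\varepsilon$ and the norm.

Smale and Zhou (2003) showed that a fixed SE kernel approximates Sobolev functions only logarithmically well in terms of the norm. Lin and Reimherr (2025) nevertheless obtain minimax rates for such functions by tuning the regularization. Overconfidence of the SE kernel is studied by Hadji and Szabó (2021) and by Karvonen and Oates (2026), and estimation of its length-scale by Pramanick and Karvonen (2026). Karvonen et al. (2020) analyze the ratio of error to posterior standard deviation for noise-free data. For the size of $\Gamma_N$, see Janz, Akhavan, and Tsybakov (2026).

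We are not aware of earlier matching bounds on the scaling under an overestimated length-scale. Our inverse estimate adapts Bernstein's telescoping argument from polynomial approximation, where the growth of an entire function is classically recovered from approximation rates (Varga 1968).

## 3 Sharp Bounds for an Overestimated Length-Scale

The first result makes no assumption on the spread of the inputs, and it allows anisotropic true kernels.

**Theorem 1.** *Let $\rho\ge1$ and $\tilde k(x,x')=\exp(-\frac12(x-x')^\top M(x-x'))$ with $0\preceq M\preceq\rho^2I$. Let $\|f\|_{\tilde k}\le B$ and*
$$A_N=\min_{n\ge0}\Bigg\{\binom{n+d}{d}^{1/2}\tau^{n/2}+2\sqrt{1+N/\lambda}\,\sum_{j>n}\frac{(\tau r^2)^{j/2}}{\sqrt{j!}}\Bigg\}.$$
*Then for every $\delta\in(0,1)$,*
$$\mathbb P\big[\,|f(x)-\mu_N(x)|\le(A_NB+\eta_N(\delta))\,\sigma_N(x)\ \ \forall N,\ \forall x\in D\,\big]\ge1-\delta.$$
*Moreover, $\log A_N\le(\frac12\log\tau+o(1))L_N$.*

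*Proof.* (Idea) Truncate the Taylor series of $F$ at a degree slightly above $L_N$, and bound its coefficients by Mehler's formula. Full proofs of all results are in the supplementary material. ∎

The constant $\tau$ has a simple meaning. The bump $e^{-c|x|^2/2}$ lies in the isotropic space $H_{\tilde k}$ exactly when $0<c<2\rho^2$. Its associated function $F$ is $e^{-(c-1)|x|^2/2}$, and $c-1$ can approach $\tau$. The next result shows that this extreme rate is typical for random series in the ONB.

**Theorem 2.** *Let $\rho>1$ and*
$$f=\sum_\alpha\gamma_\alpha\xi_\alpha\tilde e_\alpha, \tag{3}$$
*where the $\xi_\alpha$ are independent standard normal variables and the weights $\gamma_\alpha>0$ satisfy $\gamma_\alpha^{1/|\alpha|}\to1$. Almost every such $f$, and each of its nonzero multiples, has the following property. If the inputs are well spread, then almost surely*
$$\beta^*_N(f)=\tau^{(1/2+o(1))L_N}.$$

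*Proof.* (Idea) A valid tube forces $f$ to be close to elements of $H_k$ of moderate norm. These must nearly reproduce the Taylor coefficients of $F$ up to degree $(1-o(1))L_N$, and $c_j$ grows like $\tau^{j/2}$. ∎

With $\gamma_\alpha=(1+|\alpha|)^{-d}$, the function (3) lies in $H_{\tilde k}$ and can be normalized to any norm $B>0$. Hence the exponent in Theorem 1 is optimal. With $\gamma_\alpha=1$, it is a sample path of the Gaussian process with covariance $\tilde k$, so the same law holds for a misspecified Bayesian model.

The nominal scaling $B+\eta_N(\delta)$ is polylogarithmic. In the situation of Theorem 2, the nominal tube is therefore violated infinitely often with probability one. This holds for all $B$ and $\delta$, however close $\rho$ is to 1.

### 3.1 Using the Bound

**Size of the Uncertainty Set.** Theorem 5 of Fiedler et al. (2021) applies here with $\tilde\epsilon=\sup|k-\tilde k|$. Its half-width is at least $\lambda^{-1}\tilde\epsilon\sqrt N\,\|\mathbf y_N\|$. In contrast, for i.i.d. uniform inputs on a cube, the half-width in Theorem 1 is $N^{-1/2+o(1)}$, by (17) below.

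**Nominal Noise Variance.** The bound (2) leaves $\lambda$ free. Under misspecification, this choice decides whether the unchanged formula is valid, and the transition is sharp.

**Theorem 3.** *Let $\rho>1$, $R>0$ and $q\ge1$. For a horizon $N$, run GPR with kernel $k$ and $\lambda=q^{-L_N}$. Let $E_N$ be the event that $|f-\mu_t|\le(B+\eta_t(\delta))\sigma_t$ on $D$ for all $1\le t\le N$.*

*(a) If $q>\tau$, then $\mathbb P[E_N]\ge1-\delta-o(1)$, uniformly over all input processes and all $f$ with $\|f\|_{\tilde k}\le B$.*

*(b) If $q<\tau$, then $\mathbb P[E_N]\to0$ for the ground truths and inputs of Theorem 2.*

*(c) Let $D$ be a cube with i.i.d. uniform inputs. Compare the half-width $(B+\eta_N(\delta))\sigma_N(x)$ with that of the nominal bound for the true kernel $\tilde k$ and any fixed nominal noise variance. For every $q$, almost surely their ratio tends to 1 uniformly in $x\in D$.*

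A slowly decreasing nominal noise variance thus repairs the bound at no first-order cost in width.

**Size of the Input Set.** The exponent in Theorem 1 does not depend on $r$, but it does rely on $D$ being bounded.

**Proposition 4.** *Let $D=\mathbb R^d$, let $\lambda>0$ be fixed, and let the data be noise-free. The supremum of $\beta_N^*(f)$ over all inputs and all $\|f\|_{\tilde k}\le1$ equals $N^{(1-\rho^{-2})/2+o(1)}$. The lower bound is attained by inputs on a segment of length $O(\log^{3/2}N)$.*

### 3.2 Bounds for Arbitrary Ground Truths

We now drop the assumption that $f$ comes from an SE kernel. If $F$ extends to an entire function, let $\mathcal M(s)=\max\{e,\max_{|z|\le s}|F(z)|\}$ and define
$$p(f)=\max\Big\{2,\limsup_{s\to\infty}\frac{\log\log\mathcal M(s)}{\log s}\Big\},\qquad T(f)=\max\Big\{1,\limsup_{s\to\infty}\frac{2\log\mathcal M(s)}{s^2}\Big\}.$$
Up to the truncation from below, these are the order of $F$ and twice its type at order 2. If there is no entire extension, set $p(f)=T(f)=\infty$.

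**Theorem 5.** *Let $f$ be continuous on $D$ and let the inputs be well spread. Assume that $D=D_0$, or that $f$ is the restriction of an entire function. Then almost surely*
$$\limsup_{N\to\infty}\frac{\log\beta_N^*(f)}{\log N}=\frac12-\frac1{p(f)},\qquad \limsup_{N\to\infty}\frac{\log\beta_N^*(f)}{L_N}=\frac12\log T(f).$$

In particular, a subpolynomial scaling suffices exactly for entire functions of order at most 2. On a cube, a ground truth that is not entire requires $N^{1/2-o(1)}$ infinitely often. This includes real analytic functions such as $1/(1+|x|^2)$.

## 4 Consequences for Numerical Experiments

Fiedler et al. (2021) generated ground truths both from the ONB and as finite linear combinations of kernel functions. They cautioned that the choice of method can distort an empirical assessment of a bound. Theorem 2 gives the law for full ONB series. Kernel combinations obey a different one.

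**Proposition 6.** *Let $\rho>1$ and let $f\ne0$ be a finite linear combination of functions $\tilde k(\cdot,z_i)$, or a finite linear combination of the $\tilde e_\alpha$. Then $T(f)=\max\{1,\rho^2-1\}$. If $\rho<\sqrt2$, then $f\in H_k$.*

For $1<\rho<\sqrt2$, every kernel combination therefore satisfies (2) with some finite $B$, while almost every series (3) violates it for every $B$. For $\rho>\sqrt2$ both kinds of ground truth eventually leave the nominal tube, but at different rates. The experiments of Fiedler et al. use $\rho=2.5$, where the two constants are $5.25$ and $11.5$.

These statements are asymptotic, and they do not predict the violation frequencies observed at $N=50$. Moreover, any implementation truncates the ONB series. Truncation at degree $n$ leaves $c_0,\dots,c_n$ unchanged, but by Proposition 6 it eventually leads to the smaller constant as well.

## 5 Conclusion

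On a bounded input set, overestimating the SE length-scale by a factor $\rho$ requires the scaling $(2\rho^2-1)^{(1/2+o(1))\log N/\log\log N}$. No constant or polylogarithmic safety margin is enough, yet on uniform inputs the repaired tube shrinks at a nearly parametric rate. The same constant determines the critical nominal noise variance. The $o(1)$ terms decay slowly, so at moderate sample sizes one should evaluate $A_N$ directly. It remains open to describe the transition to the polynomial law of Proposition 4, and to prove the lower bound at each individual sample size without the maximum over time.

---

# Supplementary Material

## A Theory

### A.1 Preliminaries

Constants and $o(1)$ terms may depend on the fixed parameters and, in almost sure statements, on the realization. By Stirling's formula, uniformly for $0\le n\le3L_N$ and for each fixed $C>0$,
$$n!=N^{n/L_N+o(1)},\qquad C^n=N^{o(1)}. \tag{4}$$
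Every power of $\log N$ is $e^{o(L_N)}$.

Write $|g|_N^2=\sum_{i\le N}g(x_i)^2$ and $\mathbf f_N=(f(x_i))_{i\le N}$. For a given $x$, let $w=(K_N+\lambda I)^{-1}\mathbf k_N(x)$. Then $m_N(x)=w^\top\mathbf f_N$ is the posterior mean for noise-free data. Define $b_N$ like $\beta_N^*(f)$ with $m_t$ in place of $\mu_t$, and put
$$Q_N=\mathbf f_N^\top(K_N+\lambda I)^{-1}\mathbf f_N.$$
We use the standard variational and Schur complement identities
$$\sigma_N^2(x)=\Big\|k(\cdot,x)-\sum_iw_ik(\cdot,x_i)\Big\|_k^2+\lambda|w|^2=\max_{0\ne g\in H_k}\frac{g(x)^2}{\|g\|_k^2+\lambda^{-1}|g|_N^2}, \tag{5}$$
$$Q_N=\min_{g\in H_k}\big\{\|g\|_k^2+\lambda^{-1}|f-g|_N^2\big\}=\sum_{t=1}^N\frac{(f(x_t)-m_{t-1}(x_t))^2}{\lambda+\sigma_{t-1}^2(x_t)}, \tag{6}$$
and $\Gamma_N=\sum_{t\le N}\log(1+\sigma_{t-1}^2(x_t)/\lambda)$.

**Lemma 7.** *For all inputs, $Q_N\le\Gamma_Nb_N^2$. For all $g\in H_k$, $t\le N$ and $x\in D$,*
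$$|f(x)-m_t(x)|\le\big(\|g\|_k+2\sqrt{1+N/\lambda}\,\|f-g\|_D\big)\sigma_t(x).$$

*Proof.* The first claim follows from (6) and $u/(1+u)\le\log(1+u)$. For the second it suffices to take $t=N$. The first identity in (5) gives $|g(x)-\sum_iw_ig(x_i)|\le\|g\|_k\sigma_N(x)$ and $\sum_i|w_i|\le\sqrt{N/\lambda}\,\sigma_N(x)$. Testing the maximum in (5) with $k(\cdot,x)$ gives $1\le\sqrt{1+N/\lambda}\,\sigma_N(x)$. Hence
$$1+\sum_i|w_i|\le2\sqrt{1+N/\lambda}\,\sigma_N(x), \tag{7}$$
which bounds the contribution of $f-g$. ∎

**Taylor truncation.** Let $F$ be entire and let $F_{[j]}$ be its homogeneous part of degree $j$. Cauchy–Schwarz and the multinomial theorem give $|F_{[j]}(z)|\le c_j|z|^j/\sqrt{j!}$. Lemma 7 with $g=e^{-|x|^2/2}\sum_{j\le n}F_{[j]}$ yields
$$b_N\le1+\Big(\sum_{j\le n}c_j^2\Big)^{1/2}+2\sqrt{1+N/\lambda}\sum_{j>n}\frac{c_jr^j}{\sqrt{j!}}. \tag{8}$$
Suppose $\limsup c_j^{2/j}\le T$ with $1\le T<\infty$. For $n=\lceil(1+\varepsilon)L_N\rceil$, the last term of (8) tends to zero by (4). Letting $\varepsilon\to0$ gives
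$$\log b_N\le\big(\tfrac12\log T+o(1)\big)L_N. \tag{9}$$

Next, let $g\in H_k$ and let $P$ be the Taylor polynomial of degree $n$ of $e^{|x|^2/2}g$. Since $e^{-y}\sum_{j>n}y^j/j!\le y^{n+1}/(n+1)!$ for $y\ge0$, Cauchy–Schwarz gives
$$\|g-e^{-|x|^2/2}P\|_D\le\|g\|_k\,\frac{r^{n+1}}{\sqrt{(n+1)!}}. \tag{10}$$

**The noise is negligible.** Truncating the ONB expansion of $k$ at degree $n$ splits $K_N$ into two positive semidefinite matrices. One has rank at most $\binom{n+d}d$, and the other has trace at most $Nr^{2n+2}/(n+1)!$. Take $n=\lceil2L_N\rceil$. The eigenvalues of $K_N$ after the first $\binom{n+d}{d}$ then sum to at most $N^{-1+o(1)}$, and every eigenvalue is at most $N$. Consequently, uniformly over the inputs,
$$\Gamma_N=O(\log^{d+1}N)\qquad\text{if }\lambda=N^{o(1)}. \tag{11}$$

The difference $\mu_N-m_N$ is the posterior mean for the data $(\epsilon_t)$. Applying (2) to the zero function shows that, with probability at least $1-\delta$,
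$$|\mu_N-m_N|\le\eta_N(\delta)\,\sigma_N\quad\text{on }D,\text{ for all }N. \tag{12}$$
Almost surely this holds for some $\delta>0$. For fixed $\lambda$, (11) then gives
$$\log\beta_N^*(f)=\log b_N+O(\log\log N)\quad\text{almost surely.} \tag{13}$$

### A.2 Proof of Theorem 1

Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{uy-u^2/2}=\sum_j\mathrm{He}_j(y)u^j/j!$. For a standard normal $Z$, put $a_j(s)=\mathbb E[\mathrm{He}_j(sZ)^2]/j!$. Mehler's formula on the diagonal reads
$$\sum_j\frac{u^j\,\mathrm{He}_j(y)^2}{j!}=(1-u^2)^{-1/2}\exp\Big(\frac{uy^2}{1+u}\Big),\qquad 0\le u<1.$$
Taking expectations for small $u>0$ gives
$$\sum_ja_j(s)u^j=(1-u)^{-1/2}\big(1-(2s^2-1)u\big)^{-1/2}.$$
Thus $a_j(s)=\sum_{i\le j}\pi_i\pi_{j-i}(2s^2-1)^i$, where $\pi_i=4^{-i}\binom{2i}i$ and $\sum_{i\le j}\pi_i\pi_{j-i}=1$. For $0\le s\le\rho$ we have $|2s^2-1|\le\tau$. Therefore
$$a_j(s)\le\tau^j\quad(0\le s\le\rho),\qquad a_j(\rho)\ge\pi_j\tau^j\ge\frac{\tau^j}{2j+1}. \tag{14}$$

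A rotation preserves $k$ and $r$, so we may assume that $M$ is diagonal. Let $W\sim\mathcal N(0,M)$. Since $\tilde k(x,x')=\mathbb E[e^{iW\cdot x}e^{-iW\cdot x'}]$, we can write $f(x)=\mathbb E[h(W)e^{iW\cdot x}]$ with $\mathbb E|h(W)|^2\le B^2$. Then
$$F(z)=\mathbb E\big[h(W)e^{iW\cdot z+z\cdot z/2}\big]$$
is entire, with coefficients
$$F_\alpha=\frac{i^{|\alpha|}}{\alpha!}\,\mathbb E\Big[h(W)\prod_l\mathrm{He}_{\alpha_l}(W_l)\Big].$$
Cauchy–Schwarz, independence and (14) give $\alpha!F_\alpha^2\le B^2\tau^{|\alpha|}$.

For a real unit vector $e$, the variable $W\cdot e$ is normal with variance at most $\rho^2$. The same computation for $s\mapsto F(se)$ gives $|F_{[j]}(x)|\le B\tau^{j/2}|x|^j/\sqrt{j!}$ for $x\in\mathbb R^d$. Hence $g=e^{-|x|^2/2}\sum_{j\le n}F_{[j]}$ satisfies
$$\|g\|_k\le B\binom{n+d}d^{1/2}\tau^{n/2},\qquad\|f-g\|_D\le B\sum_{j>n}\frac{(\tau r^2)^{j/2}}{\sqrt{j!}}.$$
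Lemma 7 yields $|f-m_N|\le A_NB\sigma_N$, and (12) gives the probability statement.

For $n=\lceil(1+\varepsilon)L_N\rceil$, the second term in $A_N$ is at most $N^{-\varepsilon/2+o(1)}$ by (4). The first has logarithm $(\frac{1+\varepsilon}2\log\tau+o(1))L_N$. Letting $\varepsilon\to0$ proves the estimate for $A_N$, which also holds when $\lambda=N^{o(1)}$. ∎

### A.3 An Inverse Estimate

For a power series $P$ and $s>0$, let $[P]_s=\sum_\alpha|P_\alpha|s^{|\alpha|}$. We first show that for well spread inputs and fixed $s$, uniformly over polynomials of degree $n\le3L_N$,
$$[P]_s\le N^{-1/2+o(1)}|P|_N. \tag{15}$$

Expand $P$ in products of Chebyshev polynomials adapted to $D_0$. There are at most $(n+1)^d$ terms, with coefficients bounded by $2^d\|P\|_{D_0}$. By the three-term recursion, each product has $[\,\cdot\,]_s\le C^n$. Hence $[P]_s\le N^{o(1)}\|P\|_{D_0}$.

If $D_0$ has side length $2a$, Markov's inequality gives $\|\partial_lP\|_{D_0}\le(n^2/a)\|P\|_{D_0}$. Since $n^2=o(\log^2N)$, for large $N$ we have $|P|\ge\frac12\|P\|_{D_0}$ on a whole cell containing a maximizer. That cell contains $N^{1-o(1)}$ inputs, which proves (15).

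**Lemma 8.** *Let $f$ be continuous, let $\lambda$ be fixed, and let the inputs be well spread. Suppose $Q_N\le N^{2\theta+o(1)}$ with $0\le\theta<1/2$. Then $F$ agrees on $D_0$ with an entire function whose coefficient norms (1) satisfy*
$$c_j\le\sqrt{Q_N}+\sqrt{j!}\;N^{\theta-1/2+o(1)}\qquad\text{for all }j,$$
*where the $o(1)$ term does not depend on $j$.*

*Proof.* Let $g_N$ attain the minimum in (6), so that $\|g_N\|_k^2\le Q_N$ and $|f-g_N|_N^2\le\lambda Q_N$. Let $P_N$ be the Taylor polynomial of degree $\lceil2L_N\rceil$ of $e^{|x|^2/2}g_N$. By (10) and (4),
$$|F-P_N|_N\le e^{r^2/2}\sqrt{Q_N}\big(\sqrt\lambda+N^{-1/2+o(1)}\big)\le N^{\theta+o(1)}.$$
For $N\le N'\le2N$ it follows that
$$|P_{N'}-P_N|_N\le|F-P_{N'}|_{N'}+|F-P_N|_N\le N^{\theta+o(1)}.$$
By (15), $[P_{N'}-P_N]_s\le N^{\theta-1/2+o(1)}$ for every fixed $s$. As $\theta<1/2$, these bounds are summable along $N,2N,4N,\dots$ The sequence $(P_N)$ is therefore Cauchy in every norm $[\,\cdot\,]_s$. Its limit $F^*$ is entire, and
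$$[F^*-P_N]_s\le N^{\theta-1/2+o(1)}.$$

Taking $s=r$ gives $|F-F^*|_N\le N^{\theta+o(1)}$. Each cell then contains an input at which $|F-F^*|\le N^{\theta-1/2+o(1)}$. The cell diameters tend to zero and both functions are continuous, so $F=F^*$ on $D_0$.

Finally, in the norm (1), the degree $j$ part of $P_N$ has size at most $\|g_N\|_k\le\sqrt{Q_N}$. Since $\alpha!\le|\alpha|!$, the degree $j$ part of $F^*-P_N$ has size at most $\sqrt{j!}\,[F^*-P_N]_1$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 2

We first show that $c_j^{2/j}\to\tau$ for almost every $f$.

Almost surely $\max_{|\alpha|\le j}|\gamma_\alpha\xi_\alpha|\le e^{o(j)}$, so the series (3) defines an entire function. Only terms with $|\alpha|\le j$ contribute to $c_j$, and their sum has $\tilde k$-norm at most $e^{o(j)}$. The coefficient bound of Section A.2 gives $c_j\le\tau^{j/2}e^{o(j)}$.

For the reverse bound, consider the linear functional $\phi_j(f)=\sqrt{j!}\,F_{(j,0,\dots,0)}$, which satisfies $|\phi_j(f)|\le c_j$. With $W\sim\mathcal N(0,\rho^2I)$,
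$$\sum_\alpha\tilde e_\alpha(x)\tilde e_\alpha(x')=\mathbb E[e^{iW\cdot x}e^{-iW\cdot x'}].$$
Multiply by $e^{(|x|^2+|x'|^2)/2}$ and compare the coefficients of the $j$-th powers of the first coordinates of $x$ and $x'$. This gives $\sum_{|\alpha|\le j}\phi_j(\tilde e_\alpha)^2=a_j(\rho)$. By (14), the centered normal variable $\phi_j(f)$ has variance at least
$$a_j(\rho)\min_{|\alpha|\le j}\gamma_\alpha^2\ge\tau^je^{-o(j)}.$$
Its absolute value is below $j^{-2}$ standard deviations with probability at most $j^{-2}$. The Borel–Cantelli lemma gives $c_j\ge\tau^{j/2}e^{-o(j)}$ almost surely.

Now fix any $f$ with $c_j^{2/j}\to\tau$. This property is shared by its nonzero multiples. By (9), $b_N\le\tau^{(1/2+o(1))L_N}$. Lemma 7 and (11) give $Q_N\le N^{o(1)}$, so Lemma 8 applies with $\theta=0$. For $j=\lfloor(1-\varepsilon)L_N\rfloor$, its error term tends to zero by (4). Hence $\sqrt{Q_N}\ge c_j-o(1)$, and letting $\varepsilon\to0$ yields
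$$Q_N\ge\tau^{(1-o(1))L_N}. \tag{16}$$
Since $b_N^2\ge Q_N/\Gamma_N$, the result follows from (11) and (13). ∎

### A.5 Proof of Theorem 3

Here $\lambda=q^{-L_N}=N^{o(1)}$, so (11) and the estimate for $A_N$ apply.

**(a)** Fix $\delta'\in(\delta,1)$. By (11), there is $c>0$ such that for all $t\le N$,
$$\eta_t(\delta)-\eta_t(\delta')\ge\frac R{\sqrt\lambda}\,\frac{\log(\delta'/\delta)}{\sqrt{\Gamma_N+2\log(1/\delta)}}\ge c\,q^{L_N/2}(\log N)^{-(d+1)/2}.$$
Since $q>\tau$, this exceeds $A_NB\ge A_tB$ for large $N$. Theorem 1 with $\delta'$ then gives $\mathbb P[E_N]\ge1-\delta'$. Let $\delta'\downarrow\delta$.

**(b)** Suppose that $E_N$ occurs and that (12) holds with $1/N$ in place of $\delta$. Then
$$b_N\le1+\|f\|_D+B+\eta_N(\delta)+\eta_N(1/N)\le q^{L_N/2}e^{o(L_N)}.$$
Lemma 7 gives $Q_N\le q^{L_N}e^{o(L_N)}$. The quantity $Q_N$ is nonincreasing in $\lambda$, and $\lambda\le1$, so the same bound holds for $Q_N$ computed with $\lambda=1$. By (16) and $q<\tau$, the probability of this tends to zero. Hence $\mathbb P[E_N]\le1/N+o(1)$.

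**(c)** Write $L=L_N$. Let $\|\cdot\|_2$ be the $L^2$ norm of the uniform distribution on $D$, and let
$$\Lambda_n(x)=\max\{P(x)^2:\deg P\le n,\ \|P\|_2=1\}.$$
We show that for any sequence $\lambda=N^{o(1)}$, almost surely and uniformly in $x\in D$,
$$\sigma_N^2(x)\sim\frac{\lambda\,\Lambda_{\lfloor L\rfloor}(x)}N,\qquad\Gamma_N\sim\frac{L^d\log N}{(d+1)!}. \tag{17}$$
For bounded $\lambda$, the half-width is then asymptotic to
$$R\left(\frac{L^d\log N\;\Lambda_{\lfloor L\rfloor}(x)}{(d+1)!\,N}\right)^{1/2}.$$
This expression does not involve $\lambda$ and is invariant under rescaling of the inputs. It therefore applies to $\tilde k$ as well, which proves (c).

*Properties of $\Lambda_n$.* Let $u\in[-1,1]^d$ be the rescaled coordinates of $x$, and let $\varphi_j$ be the orthonormal Legendre polynomials. Then $\Lambda_n(x)=\sum_{|\alpha|\le n}\prod_l\varphi_{\alpha_l}(u_l)^2$ and $1\le\Lambda_n\le(n+1)^{2d}$. With $\omega_n(v)=\min\{n,(1-v^2)^{-1/2}\}$, we have the classical bounds
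$$\varphi_j(v)^2\le C\omega_{j+1}(v),\qquad\sum_{j<n}\varphi_j(v)^2\ge c\,n\,\omega_n(v);$$
see Szegő (1975, Chapter 7) and Nevai (1979). They imply
$$\Lambda_n-\Lambda_{n-1}\le C'n^{d-1}\prod_l\omega_n(u_l),\qquad\Lambda_n\ge\prod_l\sum_{j\le n/d}\varphi_j(u_l)^2\ge c'n^d\prod_l\omega_n(u_l).$$
Hence $\Lambda_n/\Lambda_{n-1}=1+O(1/n)$ uniformly in $x$.

*Empirical norms.* We follow Cohen, Davenport, and Leviatan (2013). By the matrix Chernoff inequality (Tropp 2012), for $0<\zeta<1$ the empirical Gram matrix of the Legendre products of degree at most $n$ differs from $I$ by more than $\zeta$ in operator norm with probability at most
$$2\binom{n+d}d\exp\Big(-\frac{\zeta^2N}{3\|\Lambda_n\|_D}\Big).$$
Take $\zeta=N^{-1/4}$ and $n=\lfloor3L\rfloor$. By the Borel–Cantelli lemma, almost surely $|P|_N^2\sim N\|P\|_2^2$ uniformly over $\deg P\le3L$.

*The variance.* Let $J=\lfloor\sqrt L\rfloor$ and let $U_\pm$ be the Taylor polynomials of degree $J$ of $e^{\pm|x|^2/2}$. Then $U_\pm\sim e^{\pm|x|^2/2}$ uniformly on $D$.

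For the upper bound, let $\|g\|_k^2+\lambda^{-1}|g|_N^2\le1$ and $n=\lceil(1+\varepsilon)L\rceil$. By (10), there is a polynomial $P$ of degree at most $n$ with
$$g=(1+o(1))\,U_-P+o\big(\sqrt{\lambda/N}\big)\quad\text{uniformly on }D.$$
Thus $|U_-P|_N^2\le(1+o(1))\lambda$, and so $\|U_-P\|_2^2\le(1+o(1))\lambda/N$. It follows that $g(x)^2\le(1+o(1))\lambda\Lambda_{n+J}(x)/N$. By (5), the same bound holds for $\sigma_N^2(x)$.

For the lower bound, let $n=\lfloor(1-\varepsilon)L\rfloor$ and let $P$ attain $\Lambda_n(x)$. The function $g=e^{-|\cdot|^2/2}U_+P$ equals $(1+o(1))P$ on $D$. By (15) and (4),
$$\|g\|_k^2\le(n+J)!\,[U_+P]_1^2\le N^{1-\varepsilon+o(1)}=o(N/\lambda).$$
Hence (5) gives $\sigma_N^2(x)\ge(1-o(1))\lambda\Lambda_n(x)/N$. Since $\Lambda_n/\Lambda_{n-1}=1+O(1/n)$, letting $\varepsilon\to0$ proves the first part of (17).

*The determinant.* The nonzero eigenvalues $\kappa_1\ge\kappa_2\ge\dots$ of $K_N$ are those of the quadratic form $|g|_N^2$ on $H_k$. Put $d_j=\binom{j+d}d$ and $d_{-1}=0$, and let $j\le\lceil2L\rceil$.

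On the subspace of codimension $d_{j-1}$ where the Taylor coefficients of degree below $j$ vanish, (10) gives $|g|_N^2\le Nr^{2j}\|g\|_k^2/j!$. On the $d_j$-dimensional space of functions $e^{-|x|^2/2}P$ with $\deg P\le j$, (15) gives $\|g\|_k^2\le j!\,N^{-1+o(1)}|g|_N^2$. The min-max principle and (4) yield, uniformly,
$$\kappa_i=N^{1-j/L+o(1)}\qquad\text{for }d_{j-1}<i\le d_j.$$
As shown before (11), the remaining eigenvalues sum to at most $N^{-1+o(1)}$. Therefore
$$\Gamma_N=\log N\sum_{j\le L}\binom{j+d-1}{d-1}\Big(1-\frac jL\Big)+o(L^d\log N)\sim\frac{L^d\log N}{(d+1)!}.\qquad∎$$

### A.6 Proof of Proposition 4

Let $\Omega=\sqrt{2\log N}$ and let $Z$ be standard normal in $\mathbb R^d$. A finite signed measure $\nu$ with Fourier transform $\hat\nu$ has squared norm $\mathbb E|\hat\nu(Z)|^2$ as a functional on $H_k$, and $\mathbb E|\hat\nu(\rho Z)|^2$ as a functional on $H_{\tilde k}$.

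*Upper bound.* Let $\nu=\delta_x-\sum_iw_i\delta_{x_i}$ be the error functional at a time $t\le N$. On $\{|\omega|\le\Omega\}$, the density of $\rho Z$ is at most $N^{1-\rho^{-2}}$ times that of $Z$. Also, $\mathbb P[|\rho Z|>\Omega]=N^{-\rho^{-2}+o(1)}$. By (5) and (7),
$$\mathbb E|\hat\nu(\rho Z)|^2\le\Big(N^{1-\rho^{-2}}+4(1+N/\lambda)N^{-\rho^{-2}+o(1)}\Big)\sigma_t^2(x).$$

*Lower bound.* Let $n=\lceil\log^2N\rceil$. Take as inputs the points $z_j=(j\pi/\Omega,0,\dots,0)$, $0\le j\le n$, each at least $\lfloor N/(n+1)\rfloor$ times. The measure $\nu=2^{-n}\sum_j(-1)^j\binom nj\delta_{z_j}$ satisfies
$$|\hat\nu(\omega)|=|\sin(\pi\omega_1/(2\Omega))|^n.$$
Distribute its weights evenly over the repeated inputs to obtain $v\in\mathbb R^N$ with $|v|^2\le N^{-1+o(1)}$. For every $\varepsilon\in(0,1)$,
$$v^\top K_Nv\le\mathbb P[|Z_1|\ge(1-\varepsilon)\Omega]+\cos(\varepsilon\pi/2)^{2n},$$
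so $v^\top K_Nv\le N^{-1+o(1)}$. On the other hand, the Gram matrix $\tilde K_N$ of $\tilde k$ satisfies, for large $N$,
$$v^\top\tilde K_Nv\ge\tfrac12\,\mathbb P[|\rho Z_1-\Omega|\le1/n]=N^{-\rho^{-2}+o(1)}.$$
Let $f$ be $\sum_iv_i\tilde k(\cdot,x_i)$ normalized to $\tilde k$-norm 1. By Cauchy–Schwarz,
$$Q_N\ge\frac{(v^\top\mathbf f_N)^2}{v^\top(K_N+\lambda I)v}=\frac{v^\top\tilde K_Nv}{v^\top(K_N+\lambda I)v}\ge N^{1-\rho^{-2}-o(1)}.$$
Since $K_N$ has rank $n+1$, we have $\Gamma_N\le(n+1)\log(1+N/\lambda)$. Lemma 7, whose proof does not use that $D$ is bounded, gives the claim. ∎

### A.7 Proof of Theorem 5

By (13) we may replace $\beta_N^*(f)$ by $b_N$.

*Order and type in terms of $c_j$.* For entire $F$, let $s_j=\max_{|z|=1}|F_{[j]}(z)|$. The pointwise bound on $F_{[j]}$ from Section A.1 and the identity $c_j^2=\pi^{-d}\int_{\mathbb C^d}|F_{[j]}|^2e^{-|z|^2}$ give
$$j!\,s_j^2\le c_j^2\le\frac{(j+d-1)!}{(d-1)!}\,s_j^2.$$
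Cauchy's estimate on complex lines gives
$$\max_js_ju^j\le\max_{|z|\le u}|F(z)|\le\sum_js_ju^j.$$
So $F$ has the same order and type as the series $\sum_js_ju^j$. By the classical formulas (Boas 1954, Section 2.2), its order is $\limsup j\log j/\log(1/s_j)$, and its type at order 2 is $\limsup js_j^{2/j}/(2e)$. Hence
$$\frac12-\frac1{p(f)}=\max\Big\{0,\limsup_j\frac{\log c_j}{\log j!}\Big\},\qquad T(f)=\max\Big\{1,\limsup_jc_j^{2/j}\Big\}. \tag{18}$$

*Upper bounds.* If $T(f)<\infty$, the second upper bound is (9). For the first, Lemma 7 with $g=0$ gives $b_N=O(\sqrt N)$, which covers $p(f)=\infty$. Otherwise take $\theta\in(\frac12-\frac1{p(f)},\frac12)$. Then $c_j\le C(j!)^\theta$ by (18). Using (8) with $n=\lceil L_N\rceil$ and (4) gives $b_N\le N^{\theta+o(1)}$.

*First lower bound.* Let $\theta=\limsup\log b_N/\log N$. We may assume $\theta<1/2$. Lemma 7 and (11) give $Q_N\le N^{2\theta+o(1)}$, so Lemma 8 applies. The entire function it provides extends $F$ from all of $D$, either because $D=D_0$ or by the identity theorem. Choosing $N=j!$ in Lemma 8 gives $c_j\le(j!)^{\theta+o(1)}$. By (18), $\frac12-\frac1{p(f)}\le\theta$.

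*Second lower bound.* Let $s=\limsup\log b_N/L_N$, which we may assume finite. Lemma 8 now applies with $\theta=0$. Given $\varepsilon\in(0,1)$ and a large $j$, let $N\ge16$ be minimal with $(1-\varepsilon)L_N\ge j$. Then $L_N\sim j/(1-\varepsilon)$, and the error term in Lemma 8 tends to zero. Hence
$$c_j\le b_N\sqrt{\Gamma_N}+o(1)\le\exp\Big(\frac{(s+o(1))\,j}{1-\varepsilon}\Big).$$
Letting $\varepsilon\to0$ and using (18) gives $\frac12\log T(f)\le s$. ∎

### A.8 Proof of Proposition 6

We have $F(z)=e^{-(\rho^2-1)z\cdot z/2}G(z)$. Here $G$ is either a nonzero exponential sum $\sum_l\zeta_le^{\rho^2z_l\cdot z}$ with distinct $z_l\in\mathbb R^d$, or a nonzero polynomial. In both cases
$$\log|F(z)|\le\tfrac12(\rho^2-1)|z|^2+O(|z|+1).$$
For a suitable real unit vector $e$, the function $s\mapsto G(ise)$ is a nonzero trigonometric sum or a nonzero polynomial. It therefore does not tend to zero as $s\to\infty$. Since $|F(ise)|=e^{(\rho^2-1)s^2/2}|G(ise)|$, the type of $F$ at order 2 is exactly $(\rho^2-1)/2$. This gives the value of $T(f)$.

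By the formulas in Section A.7, $\limsup c_j^{2/j}=\rho^2-1$. If $\rho<\sqrt2$, the $c_j$ thus decay geometrically, and $f\in H_k$. ∎
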